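# Approximation Schemes for Learning Dirichlet Seeds with Arbitrary Scores on Minor-Free and Geometric Image Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Cao, Lin and Shan detect visual saliency by solving a Linear Elliptic System with Dirichlet boundary (LESD). Their main theorem states that the solution is monotone and submodular in the seed set, which would give greedy seed selection a ratio of $1-1/e$. However, this statement needs an additional condition on the seed scores, and we determine that condition exactly. We then avoid submodularity altogether. For arbitrary scores and any seed budget, we give a randomized $(1-\varepsilon)$-approximation in two settings. It takes quasi-polynomial time when the local image graph excludes a fixed minor, for arbitrary local conductances and arbitrarily weak dissipation. It takes polynomial time when the local graph has bounded density, range and conductances and the dissipation is fixed. Both settings allow the fully connected Gaussian background of the original model, with a fixed strength parameter. On weighted 8-neighbor grids with unrestricted dissipation, the problem is APX-hard.

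## 1. Introduction

Choosing the sources of a diffusion is a basic step in cosegmentation [2], saliency detection [1] and opinion maximization [3]. Existing guarantees fall roughly into two categories.

The first category relies on submodularity. Kim et al. [2] use it to place heat sources, and Allagan et al. [4] prove it for discounted walks with unit sources. Liu et al. [1, Theorem 1] state it for arbitrary nonnegative seed scores. Where monotonicity and submodularity hold, greedy selection achieves $1-1/e$ [5]. Sviridenko et al. [6] refine this constant in terms of curvature and also handle linear costs.

The second category allows unequal scores. The gain from a seed set is a revenue function of the Markov chain choice model. For that model, Désir et al. [7] give a $(1/2-\varepsilon)$-approximation under a cardinality constraint and prove APX-hardness. Udwani [8] obtains the same ratio through submodular orders.

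Both categories lose a constant factor, and neither uses the geometry of an image. Exploiting that geometry is difficult when dissipation is weak. A diffusing particle may then cross a separator many times, and a seed with a low score can screen distant seeds with high scores.

### 1.1. Paper Contributions

- We show that Theorem 1 of [1] fails as stated, and give a necessary and sufficient condition for its conclusion (Theorem 1).
- Our main result raises the ratio to $1-\varepsilon$ with no condition on the scores (Theorem 3). The time is quasi-polynomial for minor-free local graphs, and polynomial for geometric local graphs with fixed parameters. The result also covers the penalized objective of [1], for which [1] gives no guarantee, with error at most $\varepsilon$ times the unpenalized gain of the optimum.
- We show that the problem is APX-hard on 8-neighbor grids with unrestricted dissipation (Proposition 6).

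To our knowledge, no approximation scheme was previously known for this objective on planar graphs. We claim no improved ratio on general graphs.

### 1.2. Notations

The image domain $V$ has $N\ge2$ nodes. Vector and matrix inequalities are entrywise, and $\mathbf 1$ is the all-ones vector. We write $w(S)=\sum_{p\in S}w(p)$. A *coverage function* has the form $S\mapsto\sum_{T:T\cap S\ne\emptyset}c_T$ with $c_T\ge0$. Running times count arithmetic operations and random draws.

## 2. Saliency Diffusion with Arbitrary Scores

This section recalls the system and analyzes its dependence on the seeds. All proofs are in the supplemental material below.

### 2.1. The Discrete System

Let $F\subseteq V$ be the candidate seeds and $B\subseteq V$ the background, which may be empty. Each node has a feature $h(p)\in[0,1]^3$. The conductance is $k=k_0+k_B$, where $k_0$ is symmetric and nonnegative with zero diagonal. For a strength parameter $\beta\ge0$,
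$$k_B(p,q)=\exp(-\beta\|h(p)-h(q)\|_2^2)\quad\text{if }p,q\in B,$$
and $k_B(p,q)=0$ otherwise. The pairs with $k_0>0$ form the *local graph*.

Let $z_g,\lambda\ge0$, with *dissipation* $\kappa=z_g+\lambda>0$. Define
$$(Au)(p)=\kappa u(p)+\sum_qk(p,q)(u(p)-u(q)),\qquad G=A^{-1}.$$
Given a guidance map $g\ge0$ and real scores $s_p$, the discrete LESD [1, Eq. (3)] with seeds $S\subseteq F$ is
$$Af=\lambda g\ \text{ on }V\setminus S,\qquad f(p)=s_p\ \text{ on }S.$$
Denote its solution by $f(\cdot;S)$, and put
$$L(S)=\sum_pf(p;S),\qquad \Gamma(S)=L(S)-L(\emptyset),\qquad \hat L(S)=L(S)-w(S),$$
where $w\ge0$ is any cost vector. A set $S\subseteq F$ is *feasible* if $|S|\le n$. We also write
$$r_p=s_p-f(p;\emptyset),\qquad u_S=f(\cdot;S)-f(\cdot;\emptyset),\qquad \nu_S=Au_S,$$
with $r=0$ outside $F$. Thus $u_S=r$ on $S$, and $\nu_S$ vanishes outside $S$.

### 2.2. Theoretical Analysis

Nonnegative scores do not imply monotonicity or submodularity, even under the rule $s=g$ used in [1]. Take the path $1$–$2$–$3$ with unit conductances, $z_g=\lambda=1$ and $s=g=(1,0,0)$. Direct calculation gives:

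| $S$ | $\emptyset$ | $\{3\}$ | $\{2\}$ | $\{2,3\}$ |
|---|---|---|---|---|
| $f(1;S)$ | $11/30$ | $4/11$ | $1/3$ | $1/3$ |
| $L(S)$ | $1/2$ | $5/11$ | $1/3$ | $1/3$ |

In both rows, node $3$ has negative marginal value at $\emptyset$ and zero marginal value at $\{2\}$. Both properties therefore fail. The next theorem gives the missing condition.

**Theorem 1.** *For set functions on $F$, the following are equivalent.*

1. *$L$ is monotone.*
2. *$s_p\ge f(p;F\setminus\{p\})$ for every $p\in F$.*
3. *$S\mapsto f(q;S)-f(q;\emptyset)$ is a coverage function for every $q\in V$.*
4. *$f(q;\cdot)$ is monotone and submodular for every $q\in V$.*

For general scores we use a packing description instead. A vector $\mu\ge0$ is an *admissible charge* if $G\mu\le\mathbf 1$. To *prune* $T\subseteq F$, start from $S=T$ and repeatedly delete one node $p$ with $\nu_S(p)<0$, until none exists.

**Lemma 2.** *For every $O\subseteq F$, some admissible $\mu$ supported in $\{p\in O:r_p>0\}$ satisfies $\langle r,\mu\rangle\ge\kappa\Gamma(O)$. Conversely, if $\mu$ is admissible and supported in $T\subseteq F$, pruning $T$ gives a set $S$ with $\kappa\Gamma(S)\ge\langle r,\mu\rangle$.*

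Seed selection is thus a linear packing problem with a bound on the support size. In this form, the effects of different seeds simply add.

## 3. Learning Near-Optimal Seeds

This section states the main result and its two ingredients: an approximation of $G$, and a dynamic program that uses it.

### 3.1. Image Graphs and the Main Guarantee

We consider two kinds of local graph. The first are $K_t$-minor-free graphs with $t\ge3$. They include 4-neighbor pixel grids and all planar adjacency graphs of superpixels.

The second are *$\Delta$-geometric* graphs. Their nodes have given positions in the plane, with at most $\Delta$ in each half-open axis-parallel unit square. Local edges have length at most $1$, and $k_0\le1$. Edges may cross. After scaling, this covers any fixed pixel stencil, as well as evenly spread superpixels joined within a bounded range.

**Theorem 3.** *Let $0<\varepsilon<1$, and let the scores, guidance map, costs and budget be arbitrary. In each case below, a randomized algorithm returns a feasible $S$ that, with probability at least $1/2$, satisfies*
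$$\Gamma(S)-w(S)\ \ge\ \max_{O\text{ feasible}}\{(1-\varepsilon)\Gamma(O)-w(O)\}.\tag{1}$$

*(a) The local graph is $K_t$-minor-free. The time is $\exp\big((t(1+\beta)\varepsilon^{-1}\log N)^{O(1)}\big)$, independently of $k_0$ and $\kappa$.*

*(b) The local graph is $\Delta$-geometric. The time is polynomial in $N$ for fixed $\varepsilon,\beta,\Delta,\kappa$.*

Since $L(\emptyset)\ge0$, taking $w=0$ gives $L(S)\ge(1-\varepsilon)\max_OL(O)$. For general $w$, inequality (1) says that $\hat L(S)\ge\hat L(O)-\varepsilon\Gamma(O)$ for every feasible $O$. The best of $j$ independent runs fails with probability at most $2^{-j}$.

### 3.2. Dissecting the Green's Function

A *dissection of depth $\ell$* consists of a set $U\subseteq V$ of retained nodes and a list of nonempty *blocks* $C\subseteq V$. Any two blocks are nested or disjoint, repetitions are allowed, and each node lies in at most $\ell$ blocks.

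Each block has an index set $W_C\subseteq V$ and nonnegative matrices $Q_C\in\mathbb R^{W_C\times V}$ and $H_C\in\mathbb R^{V\times W_C}$. The columns of $Q_C$ and rows of $H_C$ indexed outside $C$ are zero. Each row of $H_C$ sums to at most $1$.

Put $\widetilde G=\sum_CH_CQ_C$. The dissection is *$\delta$-accurate* if, for every $\mu\ge0$,
$$\widetilde G\mu\le(1+\delta)G\mu\ \text{ on }V,\qquad G\mu\le(1+\delta)\widetilde G\mu+\delta\|G\mu\|_\infty\ \text{ on }U.\tag{2}$$
The *load* of $\mu$ is
$$\max_C\sum_p\mu(p)\|Q_C(\cdot,p)\|_\infty .$$
The sets $W_C$ may be very large. The key point is that they can be built from random walk trajectories, which keeps the load small.

**Lemma 4.** *Let $0<\delta\le1/9$. In either case of Theorem 3, one can sample a dissection in polynomial time such that each node is retained with probability at least $1-\delta$. For each fixed admissible $\mu^*$, with probability at least $3/4$, the dissection is $\delta$-accurate and $\mu^*$ has load at most an explicit number $\Lambda$.*

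*In case (a), $\ell\le t\ln N+2$ and $\Lambda=(t(1+\beta)\delta^{-1}\log N)^{O(1)}$. In case (b), $\ell=2$, and $\Lambda$ and all $|W_C|$ are bounded in terms of $\delta,\beta,\Delta,\kappa$.*

### 3.3. Optimizing Seeds via Dynamic Programming

Under a small load, the potential that a group of charges creates on $W_C$ is close to a combination of a few columns of $Q_C$. Such combinations can be enumerated.

**Lemma 5.** *Given a $\delta$-accurate dissection of depth $\ell$, with $\delta\le1/9$, and a number $\Lambda\ge1$, one can compute an admissible $\mu$ supported on a feasible subset of $U$ such that*
$$\frac{\langle r,\mu\rangle}{\kappa}-w(\operatorname{supp}\mu)\ \ge\ \frac{\langle r,\mu^*\rangle}{(1+5\delta)\kappa}-w(\operatorname{supp}\mu^*)$$
*for every admissible $\mu^*$ of load at most $\Lambda$ supported on a feasible subset of $U$. The time is $(N\ell\Lambda/\delta)^{O(\ell\gamma)}$, where*
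$$\gamma\le\min\big\{1+\max_C|W_C|,\ (\ell\Lambda\delta^{-1}\log N)^{O(1)}\big\}.$$

Algorithm 1 summarizes the method.

**Algorithm 1: Near-optimal seed selection**

1. Set $\delta=\varepsilon/9$, and compute $G$ and $r$.
2. Sample a dissection by Lemma 4.
3. Compute $\mu$ by the dynamic program of Lemma 5.
4. Prune $\operatorname{supp}\mu$ and return the resulting seeds.

## 4. Discussions

### 4.1. The Role of the Hypotheses

The 8-neighbor grid is geometric but contains arbitrarily large clique minors. The following result shows that neither the excluded minor in (a) nor the fixed dissipation in (b) can simply be dropped, under standard complexity assumptions.

**Proposition 6.** *For some $\varepsilon_0>0$, approximating $\max L$ within $1-\varepsilon_0$ is NP-hard on subgraphs of the 8-neighbor grid with $k_0\le1$ and $\kappa$ part of the input. This holds even for $B=\emptyset$, $g=0$ and $s=\mathbf 1$.*

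Symmetry of the local diffusion, on the other hand, is not essential. In the Markov chain choice model, a walk has initial law $\alpha$ and substochastic transition matrix $P$, with $I-P$ invertible. The revenue of $S$ is the expected price of the first node of $S$ visited, counting zero if there is none. The ratio $1/2-\varepsilon$ of [7, 8] improves as follows on minor-free instances, at the cost of quasi-polynomial time.

**Corollary 7.** *If the undirected graph underlying $P$ is $K_t$-minor-free, cardinality-constrained revenue maximization has a randomized $(1-\varepsilon)$-approximation in time $\exp((t\varepsilon^{-1}\log N)^{O(1)})$.*

### 4.2. Comparison to Existing Techniques

The closest earlier approximation scheme that we know is due to Mahalanabis and Štefankovič [9]. It minimizes a different objective, the variance of a Gaussian field, and requires bounded treewidth. Hierarchical approximations of elliptic inverses are well studied [10]. Lemma 4 bounds a load instead of a rank, and it allows a few candidates to be discarded.

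Several ingredients are borrowed:

- The path argument in Theorem 1 is classical potential theory, in the spirit of Choquet [11].
- Lemma 2 is a form of the linear programming duality used by Feldman and Topaloglu [12].
- The separator construction adapts the branch-set method of [13], with shortest paths used as in [14]. Chudnovsky et al. [15] prove a related statement about balls of bounded radius.
- The random partitions come from [16] and [17], and the sparse approximation is Maurey's argument [18].
- Reductions from vertex cover to such problems appear in [3, 7].

The new step is to bound the load of random trajectories and to use those trajectories as separators for the packing problem.

## 5. Conclusions

This paper determines exactly when LESD is monotone and submodular. On minor-free graphs, and on geometric graphs with fixed parameters, it selects near-optimal seeds without either property. The algorithms have large exponents, and we make no claim about their practical speed or detection accuracy. We leave open whether case (a) admits polynomial time.

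## Supplemental Material

### A. Proofs of Theorem 1 and Lemma 2

The walk associated with $A$ moves from $p$ to $q\ne p$ with probability $P(p,q)=-A(p,q)/A(p,p)$ and is otherwise killed. Functions are zero after killing. We use two standard facts.

- Every principal submatrix of $A$ has a nonnegative inverse with positive diagonal, given by its Neumann series.
- If $Au=0$ outside $T$, then $u(v)$ is the expected value of $u$ at the walk's first visit to $T$. In particular, for nonzero $\mu\ge0$, the function $G\mu$ attains its maximum on $\operatorname{supp}\mu$.

Let $p\in S$ and $D=(V\setminus S)\cup\{p\}$. The difference $u_S-u_{S\setminus\{p\}}$ vanishes outside $D$. Its image under $A$ equals $\nu_S(p)$ at $p$ and vanishes on the rest of $D$. Hence
$$u_S-u_{S\setminus\{p\}}=\nu_S(p)\,(A_{DD})^{-1}(\cdot,p)\quad\text{on }D.\tag{3}$$

**Proof of Theorem 1.** By (3), the numbers $L(F)-L(F\setminus\{p\})$, $s_p-f(p;F\setminus\{p\})$ and $\nu_F(p)$ have the same sign. So 1 implies 2, and 2 implies $\nu_F\ge0$.

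Assume 2. Give each finite trajectory $q=x_0,\dots,x_j$ the nonnegative weight
$$\frac{\nu_F(x_j)}{A(x_j,x_j)}\prod_{i=1}^jP(x_{i-1},x_i).$$
These weights sum to $G\nu_F(q)=u_F(q)$. Split the trajectories that meet $S$ at their first visit to $S$. Their total weight is then the expected value of $u_F$ at that visit. This equals $u_S(q)$, since $u_S=u_F$ on $S$. Thus 3 holds. The implications $3\Rightarrow4\Rightarrow1$ are immediate. ∎

**Proof of Lemma 2.** Symmetry and $G\mathbf 1=\mathbf 1/\kappa$ give $\kappa\Gamma(S)=\langle\mathbf 1,\nu_S\rangle$.

Let $e(v)$ be the probability that the walk from $v$ visits $O$, and put $\mu=Ae$. This vector vanishes outside $O$. It is nonnegative on $O$, because $e\le1$ everywhere and $e=1$ on $O$. So $\mu$ is admissible, and
$$\kappa\Gamma(O)=\langle e,\nu_O\rangle=\langle\mu,u_O\rangle=\langle\mu,r\rangle .$$
Setting $\mu(p)=0$ wherever $r_p\le0$ proves the first claim.

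By (3), each pruning step weakly increases $u_S$ everywhere. At the end, $\nu_S\ge0$ and $u_S\ge u_T=r$ on $T$. For admissible $\mu$ supported in $T$, it follows that
$$\kappa\Gamma(S)=\langle\mathbf 1,\nu_S\rangle\ge\langle G\mu,\nu_S\rangle=\langle\mu,u_S\rangle\ge\langle\mu,r\rangle.\qquad∎$$

### B. Proof of Lemma 4

#### B.1. The background block

Let $K_B$ be the matrix of $k_B$, including its diagonal. Put $b=K_B\mathbf 1$ and $A_0=A+K_B$, so that
$$(A_0u)(p)=(\kappa+b(p))u(p)+\sum_qk_0(p,q)(u(p)-u(q)).$$
The walk $X$ associated with $A_0$ uses only local edges. We call it the *local walk*.

Let $G_C$ be the inverse of $(A_0)_{CC}$, extended by zero. From $A_0G=I+K_BG$ we obtain
$$G=G_V+G_VK_BG,\qquad 0\le G_C\le G_V\le G.\tag{4}$$
If $v\in C'\subseteq C$ and $\sigma$ is the exit time from $C'$, the strong Markov property gives
$$G_C\mu(v)=G_{C'}\mu(v)+\mathbb E_v[G_C\mu(X_\sigma)].\tag{5}$$

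Divide $[0,1]^3$ into $M=\lceil24(1+\beta)/\delta\rceil^3$ equal cubes. Their preimages partition $B$ into classes. Let $W_*$ contain one representative of each nonempty class.

Within a cube, the squared distance to any fixed feature varies by at most six times the side length. So the rows of $K_B$ in one class agree within a factor $e^{\delta/4}$. The probability vectors $\pi_x=K_B(x,\cdot)/b(x)$ in one class therefore agree within a factor $e^{\delta/2}\le1+\delta$.

Create a block with node set $V$, index set $W_*$, and
$$Q_*(z,\cdot)=\pi_zG,\qquad H_*(v,z)=\sum_{x\text{ in the class of }z}G_V(v,x)b(x).$$
Since $A_0\mathbf 1\ge b$, the row sums $G_Vb$ of $H_*$ are at most $1$. The matrices $H_*Q_*$ and $G_VK_BG$ agree entrywise within a factor $1+\delta$. An admissible $\mu$ has load at most $\sum_z\pi_zG\mu\le M$ on this block.

By (4), condition (2) now follows if the sum $\widehat G=\sum H_CQ_C$ over the remaining blocks satisfies, for every $\mu\ge0$,
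$$\widehat G\mu\le G_V\mu\ \text{ on }V,\qquad G_V\mu\le\widehat G\mu+\delta\|G\mu\|_\infty\ \text{ on }U.\tag{6}$$

#### B.2. Geometric graphs

Every node has at most $9\Delta$ local neighbors. The local walk survives each step with probability at most $9\Delta/(9\Delta+\kappa)$, so it makes at most $9\Delta/\kappa$ moves in expectation. It makes more than $J=\lceil9\Delta/(\kappa\delta)\rceil$ moves with probability at most $\delta$.

Take a uniformly shifted square grid of side $\lceil4J/\delta\rceil$. Let $U$ consist of the nodes at distance more than $J$ from its lines. Then $\Pr(v\notin U)\le\delta$.

Each nonempty cell $C$ becomes a block. Let $W_C=C$, let $Q_C$ consist of the corresponding rows of $G_C$, and let $H_C$ be the identity on $C$. A walk from $U$ reaches another cell with probability at most $\delta$, so (5) gives (6). Every admissible charge has load at most $|C|\le\Delta\lceil4J/\delta\rceil^2$ on this block. This proves case (b).

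#### B.3. Trajectories have small load

Fix an admissible $\mu^*$. Put $\rho=1+\ln N$ and
$$\operatorname{ld}(T)=\sum_p\mu^*(p)\max_{x\in T}G(x,p).$$
This set function is monotone and subadditive, and it is at most $1$ on singletons.

**Lemma 8.** *The set $T$ visited by the local walk from any node satisfies $\Pr(\operatorname{ld}(T)>2\rho j)\le2^{-j}$ for every integer $j\ge1$.*

*Proof.* Put $\varphi_p=\mu^*(p)G(\cdot,p)$, so that $\sum_p\varphi_p\le1$. Since $A_0G\ge0$, each $\varphi_p(X_i)$ is a supermartingale with values in $[0,1]$. The maximal inequality gives $\Pr_v(\sup_i\varphi_p(X_i)\ge\theta)\le\varphi_p(v)/\theta$. Integrating over $1/N\le\theta\le1$,
$$\mathbb E_v\sup_i\varphi_p(X_i)\le1/N+\varphi_p(v)\ln N.$$
Summing over $p$ yields $\mathbb E_v\operatorname{ld}(T)\le\rho$. Markov's inequality proves the case $j=1$.

Let $\sigma$ be the first time that $\operatorname{ld}(\{X_0,\dots,X_\sigma\})>2\rho$. It is finite with probability at most $1/2$. If $\operatorname{ld}(T)>2\rho(j+1)$, then $\sigma$ is finite, and subadditivity gives $\operatorname{ld}(\{X_i:i\ge\sigma\})>2\rho j$. The strong Markov property completes the induction. ∎

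#### B.4. A few trajectories break up every large ball

Let $\mathcal T$ be a family of node sets that contains all singletons and all local edges. For $D\subseteq V$, a *hop in $D$* is a local path contained in $T\cap D$ for a single $T\in\mathcal T$. Let $d_D(x,y)$ be the least number of hops in $D$ joining $x$ to $y$, possibly infinite. This is the metric of an unweighted graph on $D$.

**Lemma 9.** *Suppose the local graph is $K_t$-minor-free. Given a nonempty $C\subseteq V$ and an integer $R\ge1$, one can find in polynomial time a set $W\subseteq C$, covered by $t^2(3R+1)$ members of $\mathcal T$, such that every ball of radius $R$ in $d_{C\setminus W}$ has at most $(1-1/t)|C|$ nodes.*

*Proof.* Call a subset of $C$ *heavy* if it has more than $(1-1/t)|C|$ nodes. Any $t$ heavy sets have a common node. We maintain a set $\Omega\subseteq C$ and records $(Z_i,D_i,c_i)$, for $1\le i\le j$, with three properties.

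1. The sets $Z_i\subseteq C\setminus\Omega$ are nonempty, disjoint, connected and pairwise adjacent. Every edge from $\Omega$ to $C\setminus\Omega$ ends in one of them.
2. We have $\Omega\cup Z_i\subseteq D_i\subseteq C$, and $\Omega=D_j\setminus Z_j$ if $j\ge1$. The ball $Y_i$ of radius $R$ about $c_i$ in $d_{D_i}$ is heavy.
3. The set $W_i=\{x\in Z_i:d_{D_i}(c_i,x)\le3R\}$ is covered by $t(3R+1)$ members of $\mathcal T$.

Initially $\Omega=C$ and $j=0$. Property 1 exhibits a $K_j$ minor, so always $j\le t-1$.

Put $W=\bigcup_iW_i$. If no ball of radius $R$ in $d_{C\setminus W}$ is heavy, return $W$. Otherwise let $Y$ be such a ball, with center $c$, and choose $v\in Y\cap Y_1\cap\dots\cap Y_j$. Then $v\in\Omega$. This is clear if $j=0$. If $j\ge1$, we have $v\in D_j$, and $v\in Z_j$ would force $v\in W_j$.

We claim that every route from $v$ made of at most $2R$ hops in $C\setminus W$ stays in $\Omega$. Otherwise, its first node $x$ outside $\Omega$ lies in some $Z_i$. The route up to $x$ lies in $D_i$, so $d_{D_i}(c_i,x)\le R+2R$. Hence $x\in W$, a contradiction.

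Apply the claim to routes from $v$ through $c$ to the nodes of $Y$. They all lie in the component $D$ of $\Omega$ that contains $v$. Thus the ball of radius $R$ about $c$ in $d_D$ contains $Y$ and is heavy.

Discard the records whose sets $Z_i$ are not adjacent to $D$. For each remaining record, take a shortest sequence of hops in $D$ from $c$ to a neighbor of $Z_i$. It exists because $D$ is connected and $\mathcal T$ contains the edges. Let $Z$ consist of $c$ and all nodes on these hops.

A node on the $a$-th hop of a shortest sequence has distance at least $a-1$ from $c$. So the nodes of $Z$ within distance $3R$ of $c$ are covered by $\{c\}$ and the first $3R+1$ hops of each sequence. This uses at most $t(3R+1)$ members of $\mathcal T$.

Append $(Z,D,c)$ and replace $\Omega$ by $D\setminus Z$. Every edge from $D$ to $C\setminus D$ ends in a retained $Z_i$, and $Z$ is adjacent to each retained $Z_i$. The three properties are therefore preserved. Since $\Omega$ shrinks in every round, the process stops within $|C|$ rounds. ∎

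#### B.5. Minor-free graphs

Set
$$\ell=\lfloor t\ln N\rfloor+2,\quad R=\lceil2\rho\ell/\delta\rceil,\quad m=\lceil(\ell/\delta)\ln(8N3^N)\rceil,\quad \Lambda_0=2\rho\lceil\log_2(8Nm)\rceil .$$

**Sampling.** Run $m$ independent local walks from every node. Let $\mathcal T$ consist of their visited sets, the singletons and the local edges. Only the order of first visits is needed. The next new node follows the exit distribution from the set already visited, so each sample takes at most $N$ linear solves, however long the walk is.

Consider two events.

- **E1.** For every $v$ and all disjoint $Y,Z\subseteq V$, if the walk from $v$ visits $Y$ before $Z$ with probability greater than $\delta/\ell$, then some sample from $v$ does so.
- **E2.** Every $T\in\mathcal T$ has $\operatorname{ld}(T)\le\Lambda_0$.

E1 fails with probability at most $N3^Ne^{-m\delta/\ell}\le1/8$. Singletons and edges have $\operatorname{ld}\le2$, so E2 fails with probability at most $1/8$ by Lemma 8.

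**Blocks.** Start with $C=V$, and let $W_C$ be given by Lemma 9. To partition $C\setminus W_C$, choose $\theta$ uniformly from $\{1,\dots,R\}$ and order the nodes of $C\setminus W_C$ uniformly at random. Assign each node to the first center within distance $\theta$ in $d=d_{C\setminus W_C}$. The nonempty parts are the children of $C$, and we recurse on them.

Each child has at most $(1-1/t)|C|$ nodes. Hence every node lies in at most $\ell-1$ of these blocks, and it belongs to $W_C$ for the last one.

Let $U$ consist of the nodes $v$ whose unit ball is not split by any partition involving $v$. Suppose one partition splits this ball, and let $c$ be the first center whose $\theta$-ball meets it. Then $d(c,v)\in\{\theta,\theta+1\}$. If $c$ is the $i$-th closest center to $v$, with ties fixed in advance, it must also precede the $i-1$ closer centers, because their $\theta$-balls meet the unit ball too. The splitting probability is therefore at most
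$$\sum_{i=1}^N\frac2R\cdot\frac1i\le\frac\delta\ell .$$
Summing over levels gives $\Pr(v\notin U)\le\delta$.

**Matrices.** Let $Q_C$ consist of the rows of $G_C$ indexed by $W_C$. For $v\in W_C$, put $H_C(v,x)=1$ if $x=v$ and $0$ otherwise. For $v$ in a child $C'$, put $H_C(v,x)=\Pr_v(X_\sigma=x)$, where $\sigma$ is the exit time from $C'$.

Let $V=C_0\supset\dots\supset C_e$ be the blocks of this recursion that contain $v$. Let $\sigma_i$ be the exit time from $C_{i+1}$, and put $Y_i=C_i\setminus(W_{C_i}\cup C_{i+1})$. Telescoping (5) gives
$$G_V\mu(v)-\widehat G\mu(v)=\sum_{i<e}\mathbb E_v\big[G_{C_i}\mu(X_{\sigma_i});\,X_{\sigma_i}\in Y_i\big]\ge0.\tag{7}$$

Suppose $v\in U$. A sample from $v$ that first leaves $C_{i+1}$ into $Y_i$ would give a hop in $C_i\setminus W_{C_i}$ from $v$ to another child. This would split the unit ball of $v$, so no such sample exists. Applying E1 with $Y=Y_i$ and $Z=V\setminus(C_{i+1}\cup Y_i)$ gives $\Pr_v(X_{\sigma_i}\in Y_i)\le\delta/\ell$. Now (4) and (7) imply (6).

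Finally, on E2, the load of $\mu^*$ on a block $C$ is at most $\operatorname{ld}(W_C)\le t^2(3R+1)\Lambda_0$. Case (a) follows with $\Lambda=\max\{M,t^2(3R+1)\Lambda_0\}$. ∎

### C. Proof of Lemma 5

Add $V$ and the singletons to the family of blocks, and refine the inclusion tree by balanced binary splits. This gives a binary tree with leaf set $V$ and fewer than $2N$ vertices. Each root-to-leaf path has at most $D=(\ell+1)\lceil\log_2N\rceil+1$ vertices. Let $V_a$ be the set of leaves below a vertex $a$. Every block equals some $V_a$.

Put
$$\eta=\frac{\delta}{4\ell D\Lambda},\qquad \gamma=\min\big\{1+\max_C|W_C|,\ \lceil\eta^{-2}\ln(2N)\rceil\big\},\qquad \xi=\frac{\delta}{8\ell N(\gamma+1)}.$$
The *dictionary* of $C$ consists of the coordinate vectors of $\mathbb R^{W_C}$ and the nonzero columns of $Q_C$, scaled to have sup norm $1$. Let $\mathcal Y_C$ be the set of vectors $\alpha_0\mathbf 1+\sum_{i=1}^\gamma\alpha_i\psi_i$, with each $\psi_i$ in the dictionary and each $\alpha_i\in\xi\mathbb Z\cap[0,\Lambda]$. Then $|\mathcal Y_C|\le(N\ell\Lambda/\delta)^{O(\gamma)}$. Blocks with $W_C=\emptyset$ are ignored.

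**Certificates.** Let $\mu\ge0$ be supported on a feasible subset of $U$. A *certificate* for $\mu$ assigns $y_{C,a}\in\mathcal Y_C$ to each pair with $V_a\subseteq C$. Write $y_C$ for the vector with $V_a=C$. We require:

1. $\mu(p)Q_C(\cdot,p)\le y_{C,p}$ at each leaf $p\in C$.
2. $y_{C,a'}+y_{C,a''}\le y_{C,a}$ whenever $a$ has children $a',a''$.
3. $\sum_{C\ni p}(H_Cy_C)(p)\le1+2\delta$ whenever $\mu(p)>0$.

**Optimization.** We maximize $\langle r,\mu\rangle/((1+5\delta)\kappa)-w(\operatorname{supp}\mu)$ over certified charges. A state at $a$ records the support size within $V_a$ and the pairs $(y_C,y_{C,a})$ for the at most $\ell$ blocks containing $V_a$.

At an internal vertex, enumerate pairs of child states whose counts add up, whose vectors $y_C$ agree with those of the parent, and which satisfy rule 2. At a leaf, the best $\mu(p)$ is either zero or the largest value allowed. That value is finite for $p\in U$, because (2) applied to the unit vector at $p$ gives $\widetilde G(p,p)>0$. This finds an optimum within the stated time.

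**Certified charges are nearly admissible.** Rules 1 and 2 give $Q_C\mu\le y_C$. Rule 3 then gives $\widetilde G\mu\le1+2\delta$ on $\operatorname{supp}\mu$. The maximum of $G\mu$ is attained there, so (2) yields
$$\|G\mu\|_\infty\le\frac{(1+\delta)(1+2\delta)}{1-\delta}\le1+5\delta .$$
We return the admissible charge $\mu/(1+5\delta)$.

**Every $\mu^*$ in the statement has a certificate.** Fix $C$. For $V_a\subseteq C$, put
$$z_a=\sum_{p\in V_a}\mu^*(p)Q_C(\cdot,p),\qquad M_a=\sum_{p\in V_a}\mu^*(p)\|Q_C(\cdot,p)\|_\infty\le\Lambda .$$
We first find a combination $\hat z_a$ of $\gamma$ dictionary vectors, with allowed coefficients, such that
$$\|\hat z_a-z_a\|_\infty\le\eta M_a+\gamma\xi.$$
If $\gamma\ge|W_C|$, round down the coordinates of $z_a$. If $M_a=0$, take $\hat z_a=0$. Otherwise, sample $\gamma$ scaled columns independently, choosing $p\in V_a$ with probability $\mu^*(p)\|Q_C(\cdot,p)\|_\infty/M_a$. Their average has mean $z_a/M_a$. By Hoeffding's inequality, some coordinate deviates by more than $\eta$ with probability at most $2Ne^{-2\gamma\eta^2}<1$. Take a successful sample and round its coefficients $M_a/\gamma$ down to $\xi\mathbb Z$.

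Round $\eta M_a+\gamma\xi$ up to a number $e_a\in\xi\mathbb Z$. Let $E_a$ be the sum of these numbers over the subtree of $a$, including $a$. Each leaf contributes to at most $D$ of the loads in that subtree, so
$$2E_a\le2\eta D\Lambda+4N(\gamma+1)\xi=\delta/\ell .$$
Define $y_{C,a}=\hat z_a+(2E_a-e_a)\mathbf 1\in\mathcal Y_C$. Then
$$z_a+2(E_a-e_a)\mathbf 1\ \le\ y_{C,a}\ \le\ z_a+2E_a\mathbf 1 .$$
Rule 1 follows at once. Rule 2 follows from $z_a=z_{a'}+z_{a''}$ and $E_a-e_a=E_{a'}+E_{a''}$. Finally, $y_C\le Q_C\mu^*+(\delta/\ell)\mathbf 1$ for every block. The sum in rule 3 is therefore at most $\widetilde G\mu^*(p)+\delta\le1+2\delta$. ∎

### D. Proof of Theorem 3

Fix a maximizer $O$ in (1), and take its charge $\mu^*$ from Lemma 2. All terms $r_p\mu^*(p)$ are nonnegative, and each node is discarded with probability at most $\delta$. By Markov's inequality, with probability at least $3/4$, the restriction $\mu^*_U$ of $\mu^*$ to $U$ satisfies
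$$\langle r,\mu^*_U\rangle\ge(1-4\delta)\langle r,\mu^*\rangle .$$
With probability at least $1/2$, this holds together with the conclusion of Lemma 4. Restriction preserves admissibility and does not increase the load. Lemmas 2 and 5, together with $w\ge0$, give
$$\Gamma(S)-w(S)\ge\frac{1-4\delta}{1+5\delta}\cdot\frac{\langle r,\mu^*\rangle}{\kappa}-w(O)\ge(1-9\delta)\Gamma(O)-w(O).$$
This is (1). The output is feasible for every outcome of the sampling. Substituting the bounds of Lemma 4 into Lemma 5 gives both running times. ∎

### E. Proof of Proposition 6

Minimum vertex cover is NP-hard to approximate within some constant greater than $1$ on cubic graphs [19]. Take a cubic graph on $\{1,\dots,m\}$ with minimum cover size $\tau\ge m/2$.

For a vertex set $S$, let $\phi=1$ on $S$ and $4\phi(i)=\sum_{j\sim i}\phi(j)$ elsewhere. Put $\Phi(S)=\sum_i\phi(i)$. Outside $S$ we have $\phi\le3/4$, and at an endpoint of an uncovered edge we have $\phi\le11/16$. If there are $c(S)$ such endpoints, then
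$$\Phi(S)\le(3m+|S|)/4-c(S)/16,$$
with equality for vertex covers. Use the budget $n=\tau$, by trying all budgets. If a feasible $S$ is within $\zeta m$ of the optimum of $\Phi$, then $c(S)\le16\zeta m$. Adding these endpoints gives a cover of size at most $(1+32\zeta)\tau$.

Now take the $2m^2$ distinct pixels
$$a_{ij}=(i+j,\,j-i),\qquad a'_{ij}=(i+j+1,\,j-i),\qquad 1\le i,j\le m.$$
Let $T_i$ be the tree formed by the paths $a_{i1},\dots,a_{im}$ and $a'_{1i},\dots,a'_{mi}$ and the edge $a_{ii}a'_{ii}$, all with unit conductance. Its only candidate is $a_{ii}$. Set $\kappa=m^{-3}$. For each edge $ij$ of the cubic graph with $i<j$, join $a_{ij}\in T_i$ to $a'_{ij}\in T_j$ with conductance $2m\kappa$. All these edges belong to the 8-neighbor grid.

With $g=0$ and $s=\mathbf 1$, we have $0\le f\le1$. Cut an edge of $T_i$ and sum the equations on the side without the candidate. This bounds the difference of $f$ across the edge by $2m\kappa+3\cdot2m\kappa$. Hence $f$ varies by at most $\theta=16/m$ on each tree.

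Put $f_i=f(a_{ii})$. Summing the equations over an unseeded tree and dividing by $2m\kappa$ gives
$$\Big|4f_i-\sum_{j\sim i}f_j\Big|\le7\theta.$$
At an index maximizing $|f_i-\phi(i)|$, this implies $|f_i-\phi(i)|\le7\theta$. Consequently
$$|L(S)/(2m)-\Phi(S)|\le8\theta m=128.$$
A $(1-\varepsilon_0)$-approximation for $L$ thus gives $\zeta\le\varepsilon_0+256/m$. For small $\varepsilon_0$ and large $m$, achieving this is NP-hard by [19]. ∎

### F. Proof of Corollary 7

Now let $A=I-P$ and $G=A^{-1}$, and let $r$ be the prices. Delete unreachable states, so that $a=G^\top\alpha>0$. Let $u_S=r$ on $S$, with $\nu_S=Au_S$ vanishing elsewhere. The revenue is $\langle\alpha,u_S\rangle=\langle a,\nu_S\rangle$.

The matrix $A'=A^\top\operatorname{diag}(a)$ has nonpositive off-diagonal entries and satisfies $A'\mathbf 1=\alpha\ge0$. Its inverse is $G'=\operatorname{diag}(a)^{-1}G^\top\ge0$. It therefore defines a killed walk, the time reversal, on the same underlying graph.

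Call $\mu\ge0$ admissible if $G'\mu\le\mathbf 1$, that is, if $G^\top\mu\le a$. Identity (3) does not use symmetry. Pruning the support of an admissible $\mu$ thus gives
$$\langle a,\nu_S\rangle\ge\langle G^\top\mu,\nu_S\rangle=\langle\mu,u_S\rangle\ge\langle\mu,r\rangle.$$
Conversely, let $e'$ be the probability that the reversed walk visits $O$. Then $\mu=A'e'$ is admissible and supported on $O$, and $G^\top\mu=a$ on $O$. So $\langle\mu,r\rangle$ equals the revenue of $O$, and its terms with $r_p\le0$ can be dropped. Hence Lemma 2 holds with revenue in place of $\kappa\Gamma$.

With $B=\emptyset$, Sections B.3–B.5, C and D use only Lemma 2, the killed walk and its underlying undirected graph. They apply with $A_0=A'$, with $G'$ in place of $G$, and with the normalizing factor $\kappa$ replaced by $1$. ∎
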